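\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\epsilon}

\title{Fast generalization error bound of deep learning\\ at unbounded depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The fast learning rates of Suzuki (2018) and Terada and Hirose (2019) carry a constant that grows exponentially with the depth. We study what remains of these rates when the depth is arbitrary. Let every layer have norm at most $R$ and degree of freedom $O(\lambda^{-s})$, and let the maps between layers have a bounded Lipschitz constant, which is automatic for $R=1$. We show that, after $O(\log(1/\eps))$ layers, the hidden representation has dimension at most $R^2$ at resolution $\eps$. This holds for every $1$-Lipschitz activation function, and for the usual ones the dimension is at most $\lfloor R^2\rfloor$. For the latter, an empirical risk minimizer of logarithmic depth attains the rate
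\[
n^{-1/(1+2s)}+n^{-2/(2+\lfloor R^2\rfloor)}
\]
up to a factor $n^{o(1)}$, uniformly in the depth of the true network. A minimax lower bound for ReLU and ELU shows that the second exponent is exact whenever $R^2$ is not an integer. In particular, for $s<1/2$, a rate faster than $O(1/\sqrt n)$ survives at unbounded depth if $R<\sqrt2$, and is impossible for these two activations if $R>\sqrt2$. We also obtain a polynomial, depth-free sample complexity bound for spectrally normalized networks with bounded Frobenius norms.
\end{abstract}

\section{Introduction}

Networks with hundreds of layers are trained successfully, although most generalization error bounds deteriorate as layers are added. A theory of deep learning should explain how much statistical accuracy the depth really costs.

Suzuki (2018) proposed a framework in which the true function is a deep network of infinite width, and each layer is measured by the degree of freedom of its kernel. He obtained rates faster than $O(1/\sqrt n)$ for scale invariant activation functions such as the rectified linear unit (ReLU). Terada and Hirose (2019) proved the same rates for all $1$-Lipschitz activations, including the exponential linear unit (ELU). If there are $L$ layers of norm at most $R$, and the eigenvalues of the kernels decay as $j^{-1/s}$, the leading term of their bound is
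\begin{equation}\label{eq:old}
L\sum_{\ell=2}^L(\bar R\vee1)^{2(L-\ell+1)}\,n^{-\frac1{1+2s}}\log n,\qquad \bar R>2R.
\end{equation}
Even for $R=1$, this is vacuous once $L$ exceeds a multiple of $\log n$.

Several works reduce the dependence on the depth. Arora et al.\ (2018), Wei and Ma (2019) and Suzuki et al.\ (2020) replace products of norms by Lipschitz constants between layers, but their bounds still contain a sum over the layers. When the product of the Frobenius norms is bounded, Golowich et al.\ (2018) find a layer of nearly rank one and replace everything above it by a univariate Lipschitz function. This gives a depth-free bound of order $n^{-1/4}$, up to logarithms. For layers of operator norm one and Frobenius norm $R$, Shamir (2026) shows that $\tilde O(LR^4\eps^{-4})$ samples suffice for accuracy $\eps$. The bound of Magen and Shamir (2023) for this class is free of $L$, but it is exponential in $\eps^{-2}$. In another direction, Jacot (2023) shows for homogeneous networks that, as the depth tends to infinity, the average squared norm of a layer bounds the rank of the Jacobian. A bound on the rank does not by itself control covering numbers, since a $C^1$ map of rank at most one can send a cube onto a square (Kaufman, 1979).

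In this paper, we ask: ``When does the fast rate hold uniformly in the depth?'' The answer is governed by $R$, which acts as a dimension. For networks with bounded Lipschitz constants between layers, all layers above the first $O(\log n)$ together cost no more than one Lipschitz function of $R^2$ variables. For the usual activations the number of variables is $\lfloor R^2\rfloor$, and for ReLU and ELU we show that this cost is incurred. Hence the threshold for fast rates is $R=\sqrt2$, both with and without the scale invariance. To our knowledge, these are the first depth-free fast rates in this framework and the first matching lower bounds for the cost of its depth.

Section~\ref{sec:pre} describes the model. Section~\ref{sec:approx} bounds the dimension of the hidden representations and deduces an approximation theorem. Section~\ref{sec:rate} gives the upper and lower bounds on the generalization error. The proofs are in the appendices.

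\section{Preliminaries}\label{sec:pre}

We use the setting of Suzuki (2018) and Terada and Hirose (2019). We observe independent pairs $(X_i,Y_i)$ with
\[
Y_i=f^o(X_i)+\xi_i\quad(i=1,\dots,n),
\]
where $X_i\sim P_X$ on $\R^{d_x}$ and $\xi_i\sim N(0,\sigma^2)$ is independent of $X_i$. The nodes of the $\ell$-th layer form a Polish probability space $(\T_\ell,\Q_\ell)$, with $\T_1=\{1,\dots,d_x\}$ and $\T_{L+1}=\{1\}$. For an activation function $\eta$ and $L\ge2$, the true function is $f^o=f^o_L\circ\dots\circ f^o_1$, where
\begin{align*}
f_1^o[x](\tau)&=\sum_{j=1}^{d_x}h_1(\tau,j)x_j\Q_1(j)+b_1(\tau),\\
f_\ell^o[g](\tau)&=\int h_\ell(\tau,w)\eta(g(w))\dd\Q_\ell(w)+b_\ell(\tau)\quad(\ell\ge2).
\end{align*}
The output of the $\ell$-th layer, $F_\ell(x)=f_\ell^o\circ\dots\circ f_1^o(x)$, lies in the Hilbert space $E_\ell=L_2(\Q_{\ell+1})$. Its value at the node $\tau$ is $F_\ell(x,\tau)$. We write $f^o_\ell[g]=W_\ell\,\eta(g)+b_\ell$, where $W_\ell$ is the integral operator with kernel $h_\ell$, and
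\[
f^o_{\ell\to\ell'}=f^o_{\ell'}\circ\dots\circ f^o_{\ell+1}:E_\ell\to E_{\ell'},
\]
which is the identity if $\ell=\ell'$. The $\eps$-covering number of a set $A$ is denoted by $\N(\eps,A)$, and the maximum norm of a vector by $\|\cdot\|_{\max}$.

\section{Finite approximation error bound at unbounded depth}\label{sec:approx}

A bounded measurable feature $\varphi(x,w)$ and a probability measure $\Q$ define the kernel $\int\varphi(x,w)\varphi(x',w)\dd\Q(w)$. If $T$ is its integral operator on $L_2(P_X)$, its degree of freedom is $N_T(\lambda)=\mathrm{tr}\{T(T+\lambda I)^{-1}\}$. For the feature $\eta(F_{\ell-1}(x,w))$ and the measure $\Q_\ell$, we write $T_\ell$ and $N_\ell(\lambda)$. We need the following sampling result.

\begin{proposition}\label{prop:bach}
Let $\lambda>0$, $\bar N\ge\max\{1,N_T(\lambda)\}$ and $m\ge5\bar N\log(64\bar N)$. There are nodes $w_1,\dots,w_m$ such that, for every $h$ with $\|h\|_{L_2(\Q)}\le R$, some $\alpha\in\R^m$ with $\|\alpha\|_1\le3R$ satisfies
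\[
\Big\|\int h(w)\varphi(\cdot,w)\dd\Q(w)-\sum_{j=1}^m\alpha_j\varphi(\cdot,w_j)\Big\|_{L_2(P_X)}\le2R\sqrt\lambda .
\]
\end{proposition}
\begin{proof}
This is Proposition 1 of Bach (2017), in the form of Proposition 1 of Terada and Hirose (2019) with $\delta=1/4$. The Cauchy--Schwarz inequality gives the bound on $\|\alpha\|_1$.
\end{proof}

Our first three assumptions are those of Terada and Hirose (2019). We take $R\ge1$.

\begin{assumption}\label{as:norm}
$\|h_\ell(\tau,\cdot)\|_{L_2(\Q_\ell)}\le R$ and $|b_\ell(\tau)|\le R_b$ for all $\ell$ and $\tau$.
\end{assumption}
\begin{assumption}\label{as:lip}
The activation function $\eta$ is $1$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as:supp}
$P_X$ is supported in $\X=[-D_x,D_x]^{d_x}$.
\end{assumption}
\begin{assumption}[Stability]\label{as:stab}
For some $\kappa\ge1$, the maps $f^o_{\ell\to\ell'}$ are $\kappa$-Lipschitz for all $1\le\ell<\ell'\le L$.
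\end{assumption}
\begin{assumption}\label{as:dof}
For some $a>0$ and $s\in(0,1]$, $N_\ell(\lambda)\le(a/\lambda)^s$ for all $\lambda>0$ and $2\le\ell\le L$.
\end{assumption}

For $s<1$, Assumption~\ref{as:dof} follows from the eigenvalue decay used in \eqref{eq:old}. For $s=1$ it only requires $\mathrm{tr}\,T_\ell\le a$.

Assumption~\ref{as:stab} is a global form of the interlayer conditions cited in the introduction. It always holds with $\kappa=R^L$, so it is automatic when $R^L$ is of constant order, as Terada and Hirose (2019) suppose in deriving their rates. It also holds with $\kappa=1$ for any $R$ if the operator norms of the $W_\ell$ are at most one.

Some such condition is needed once $R>1$. A ReLU network can apply a quarter of a tent map with norm one, and restore the amplitude over the next few layers. The other four assumptions therefore admit all iterates of a small tent map. Under the uniform distribution these form an infinite separated set, on which no estimator is uniformly consistent.

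We call $\eta$ \emph{regular} if $\eta'$ has bounded variation on $\R$. ReLU, leaky ReLU, ELU, the sigmoid and the hyperbolic tangent are regular. Put
\[
\gamma_*=\begin{cases}\lfloor R^2\rfloor&\text{if $\eta$ is regular},\\ R^2&\text{otherwise},\end{cases}
\]
and fix any $\gamma>\gamma_*$. Constants denoted by $C$ depend only on $R,R_b,D_x,\kappa,a,s,\sigma,\eta$ and $\gamma$. They do not depend on $L$, $d_x$, $P_X$ or the spaces $\T_\ell$.

\begin{theorem}[Dimension of the hidden representations]\label{thm:dim}
Let Assumptions \ref{as:norm} to \ref{as:stab} hold. There is a constant $C$ such that, for all $\eps\in(0,1/2]$ and all $\ell$ with $C\log(1/\eps)\le\ell\le L$, the set $F_\ell(\X)$ is covered by at most $C\eps^{-\gamma}$ balls of radius $\eps$ in $E_\ell$ with centers in $F_\ell(\X)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

An operator of Hilbert--Schmidt norm $R$ contracts volumes in every dimension larger than $R^2$. For iterates of a smooth map, Douady and Oesterl\'e (1980) turn such a contraction into a dimension bound by linearizing on small balls. Our layers change with $\ell$ and may have kinks at the scale of the balls, so we use two other arguments. For general $\eta$, we track the representation through a noisy channel and count the information needed, as in the data-rate theorems of control theory (Nair and Evans, 2004). For regular $\eta$, we show that a layer is far from linear at only boundedly many scales around each input. We then sort the inputs by their bad scales, a device taken from Cheeger and Naber (2013).

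Theorem~\ref{thm:dim} allows us to replace all upper layers by a table of $O(\eps^{-\gamma})$ values. To describe the resulting model, put $r_0=\max\{1,2\kappa RD_x\}$. The set $F_1(\X)$ has diameter at most $2RD_x$, so every $F_\ell(\X)$ has diameter at most $r_0$. If $T_L\ne0$, its top eigenvalue $\mu$ satisfies $N_L(\mu)\ge1/2$. Hence $\mu\le2^{1/s}a$. Since $\|f^o-b_L\|_{L_2(P_X)}\le R\sqrt\mu$, we obtain
\[
\sup_{x\in\X}|f^o(x)|\le B:=R_b+R(2^{1/s}a)^{1/2}+r_0 .
\]
For a large constant $C_0$ and $\eps\in(0,1/2]$, set
\[
L_\eps=\lceil C_0\log(1/\eps)\rceil,\qquad m_\eps=\lceil C_0\eps^{-2s}\log^3(1/\eps)\rceil,\qquad M_\eps=\lceil C_0\eps^{-\gamma}\rceil .
\]
Let $\F_\eps$ be the class of the truncations to $[-B,B]$ of the functions
\begin{equation}\label{eq:model}
\min_{1\le i\le M_\eps}\{v_i+\|\Phi(x)-c_i\|_{\max}\},\qquad
\Phi(x)=(W^{(K)}\eta(\cdot)+b^{(K)})\circ\dots\circ(W^{(1)}x+b^{(1)}).
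\end{equation}
Here $\Phi$ has depth $K\le L_\eps$, hidden widths $m_\eps$ and $L_\eps$ outputs. All entries of $W^{(\ell)},b^{(\ell)},v_i,c_i$ are at most $\eps^{-C_0}$ in absolute value.

\begin{theorem}[Approximation error bound without the depth]\label{thm:approx}
Let Assumptions \ref{as:norm} to \ref{as:dof} hold. If $C_0$ is a sufficiently large constant, then for every $\eps\in(0,1/2]$ there is $f^*\in\F_\eps$ with
\[
\|f^*-f^o\|^2_{L_2(P_X)}\le C\eps^2\log(1/\eps).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

We fix such a $C_0$ from now on. Minima and maxima are computed by binary trees of ReLU units. Thus, for ReLU, the function $f^*$ is itself a network of depth $O(\log(1/\eps))$, whatever the depth of $f^o$.

\section{Convergence rate for the empirical risk minimizer at unbounded depth}\label{sec:rate}

Let $\eps_n=\frac12n^{-1/(2+\max\{4s,\gamma\})}$ and
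\[
\hat f\in\mathop{\arg\min}_{f\in\F_{\eps_n}}\sum_{i=1}^n\{Y_i-f(X_i)\}^2 .
\]
A minimizer exists by compactness. Its definition does not involve $L$.

\begin{proposition}\label{prop:cover}
For $\delta\in(0,1]$, in the supremum norm on $\X$,
\[
\log\N(\delta,\F_\eps)\le C(\eps^{-4s}+\eps^{-\gamma}+d_x^2)\log^8(1/\eps)\log\frac{d_x}{\eps\delta}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

\begin{theorem}[Generalization error bound without the depth]\label{thm:upper}
Let Assumptions \ref{as:norm} to \ref{as:dof} hold, and let $\gamma>\gamma_*$. For every depth $L\ge2$ and every $n\ge2$,
\[
\E\|\hat f-f^o\|^2_{L_2(P_X)}\le C\Big(n^{-\frac1{1+2s}}+n^{-\frac2{2+\gamma}}+\frac{d_x^2}n\Big)\log^9n .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The first and third terms are those of Terada and Hirose (2019), now with a depth-free constant. The second term accounts for the depth. The next theorem shows that it is needed, however fast the eigenvalues decay. ELU denotes the function equal to $t$ for $t\ge0$ and to $e^t-1$ for $t<0$.

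\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\eta$ be ReLU or ELU, and let $P_X$ be uniform on $\X$. Fix $\kappa>1$, $s\in(0,1]$ and $a,R_b,D_x,\sigma>0$. Let $k\le d_x$ be a positive integer with $k<R^2$. Then there is $c>0$ such that, for all $n$,
\[
\mathcal{M}_n:=\inf_{\tilde f}\sup_{f^o}\E\|\tilde f-f^o\|^2_{L_2(P_X)}\ge c\,n^{-\frac2{2+k}} .
\]
The infimum is over all estimators, and the supremum is over the networks of all finite depths that satisfy Assumptions \ref{as:norm} to \ref{as:dof}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The two theorems have the following consequences for fixed $d_x$.

\begin{corollary}\label{cor:sharp}
Take $\eta$, $P_X$ and the constants as in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item If $R^2$ is not an integer and $4s\le\lfloor R^2\rfloor\le d_x$, then $\mathcal{M}_n=n^{-2/(2+\lfloor R^2\rfloor)+o(1)}$.
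\item Let $s<1/2$ and $d_x\ge2$. If $R>\sqrt2$, then $\mathcal{M}_n\ge c/\sqrt n$. If $R<\sqrt2$, then $\mathcal{M}_n=O(n^{-1/2-c})$ for some $c>0$, and this upper bound holds for every $1$-Lipschitz activation.
\end{enumerate}
\end{corollary}

For $R>2$, the condition $4s\le\lfloor R^2\rfloor$ holds even with $s=1$, so the first part needs no eigenvalue decay beyond a bounded trace. For comparison with \eqref{eq:old}, consider the example $s=1/3$ of Terada and Hirose (2019). At each fixed depth their rate is $n^{-3/5}$ for every $R$. Uniformly in the depth, for ReLU and ELU with $d_x\ge3$, we obtain the following rates up to $n^{o(1)}$.
\begin{center}
\begin{tabular}{l|ccc}
 & $1<R<\sqrt2$ & $\sqrt2<R<\sqrt3$ & $\sqrt3<R<2$\\ \hline
upper bound & $n^{-3/5}$ & $n^{-1/2}$ & $n^{-2/5}$\\
lower bound & $n^{-2/3}$ & $n^{-1/2}$ & $n^{-2/5}$
\end{tabular}
\end{center}
There is no conflict with \eqref{eq:old}, because the depth of the hardest networks grows with $n$.

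Theorem~\ref{thm:dim} also gives uniform convergence for the deep networks themselves, and so applies to the output of any training algorithm that respects the norm constraints. Let $\G$ be the class of all networks $x\mapsto w^\top\eta(W_{L-1}\cdots\eta(W_1x))$ on a Euclidean unit ball, of any depth $L\ge3$ and any widths, with $\|w\|_2\le1$, $\|W_\ell\|_{\rm op}\le1$ and $\|W_\ell\|_F\le R$.

\begin{corollary}\label{cor:frob}
Let $\eta$ be $1$-Lipschitz with $\eta(0)=0$, and let $\gamma>\max\{4,\gamma_*\}$. On every sample of size $n$, the Rademacher complexity of $\G$ is at most $Cn^{-1/\gamma}$, where $C$ depends only on $R$, $\eta$ and $\gamma$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:frob}.
\end{proof}

Thus $O(\eps^{-\gamma})$ samples suffice at every depth, width and input dimension. For this class, the corollary replaces the exponential bound of Magen and Shamir (2023) by a polynomial one. For $\gamma_*\le4$, it removes the factor $L$ from the bound of Shamir (2026) at an arbitrarily small cost in the exponent of $\eps$, although our constant has a much worse dependence on $R$.

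\section{Conclusion}

In a stable network, the norm of a layer bounds the dimension of the information that can pass through many layers. As a result, the exponential factor in \eqref{eq:old} can be replaced by one additive term, and fast rates persist at every depth when $s<1/2$ and $R<\sqrt2$. The threshold is the same for ReLU and ELU. This extends to unbounded depth the finding of Terada and Hirose (2019) that the scale invariance is not essential.

Some questions remain open. Our upper and lower bounds on the cost of the depth do not match at integer values of $R^2$. The lower bound uses an interval on which $\eta$ is the identity, so it does not cover the hyperbolic tangent. We do not know whether $\lfloor R^2\rfloor$ is also the correct dimension for activations that are not regular. We make no claim that the fixed-depth term $n^{-1/(1+2s)}$ is optimal, and we have not considered the cost of computing $\hat f$.

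\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item S. Arora, R. Ge, B. Neyshabur and Y. Zhang (2018). Stronger generalization bounds for deep nets via a compression approach. \emph{ICML}.
\item F. Bach (2017). On the equivalence between kernel quadrature rules and random feature expansions. \emph{JMLR} 18.
\item P. Bartlett, S. Evans and P. Long (2018). Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv preprint.
\item J. Cheeger and A. Naber (2013). Lower bounds on Ricci curvature and quantitative behavior of singular sets. \emph{Invent. Math.} 191.
\item T. Cover and J. Thomas (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\item A. Douady and J. Oesterl\'e (1980). Dimension de Hausdorff des attracteurs. \emph{C. R. Acad. Sci. Paris} 290.
\item N. Golowich, A. Rakhlin and O. Shamir (2018). Size-independent sample complexity of neural networks. \emph{COLT}.
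\item A. Jacot (2023). Implicit bias of large depth networks: a notion of rank for nonlinear functions. \emph{ICLR}.
\item R. Kaufman (1979). A singular map of a cube onto a square. \emph{J. Differential Geom.} 14.
\item R. Magen and O. Shamir (2023). Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
\item G. Nair and R. Evans (2004). Stabilizability of stochastic linear systems with finite feedback data rates. \emph{SIAM J. Control Optim.} 43.
\item J. Schmidt-Hieber (2020). Nonparametric regression using deep neural networks with ReLU activation function. \emph{Ann. Statist.} 48.
\item O. Shamir (2026). A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.
\item C. Stone (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10.
\item T. Suzuki (2018). Fast generalization error bound of deep learning from a kernel perspective. \emph{AISTATS}.
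\item T. Suzuki, H. Abe and T. Nishimura (2020). Compression based bound for non-compressed network: unified generalization error analysis of large compressible deep neural network. \emph{ICLR}.
\item Y. Terada and R. Hirose (2019). Fast generalization error bound of deep learning without scale invariance of activation functions. arXiv preprint.
\item C. Wei and T. Ma (2019). Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. \emph{NeurIPS}.
\end{list}}

\appendix

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

We use only Assumptions \ref{as:lip} and \ref{as:stab}, the bound $r_0\ge1$ on the diameters of the sets $F_\ell(\X)$, and the bound $\|W_\ell\|_{\rm HS}\le R$ on the Hilbert--Schmidt norms, which follows from Assumption~\ref{as:norm}. The total masses of the $\Q_\ell$ play no role.

\subsection{General activation functions}

Fix $g$ with $R^2<g<\gamma$, and put $\alpha=R/\sqrt g<1$, $\delta=1-g/\gamma$ and $t=\eps\sqrt\delta/(2\kappa)<r_0$. Take $M$ inputs whose images under $F_\ell$ are pairwise more than $\eps$ apart. It suffices to prove $M\le C\eps^{-\gamma}$, since a maximal such set gives a cover.

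Let $X$ be uniform on these inputs, and let $Z_j=F_j(X)$. For a random vector $U$, put
\[
\mathrm{err}_j(U)=\E\|Z_j-\E[Z_j\mid U]\|^2 .
\]
We construct $U$ layer by layer, decreasing this error while controlling the mutual information $I(X;U)$. We start from $j=1$, $r=r_0$ and a constant $U$.

\medskip\noindent{\bf Step 1} (one layer). Suppose that $\mathrm{err}_j(U)\le r^2$ with $r>t$. Let $\Sigma$ be the covariance operator of $e=\eta(Z_j)-\E[\eta(Z_j)\mid U]$. It has finite rank. Comparison with the predictor $\eta(\E[Z_j\mid U])$ shows that $\mathrm{tr}\,\Sigma\le r^2$. The vector
\[
V=W_{j+1}e=Z_{j+1}-\E[Z_{j+1}\mid U]
\]
is a function of $(X,U)$. Let $V_i$ be its principal components and $\lambda_i$ their standard deviations. The $\lambda_i$ are the singular values of $W_{j+1}\Sigma^{1/2}$, so
\begin{equation}\label{eq:nuclear}
\sum_i\lambda_i\le\|W_{j+1}\|_{\rm HS}\|\Sigma^{1/2}\|_{\rm HS}\le Rr .
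\end{equation}

We apply reverse water-filling (Cover and Thomas, 2006, Chapter 10). For $\theta>0$, put $u_i=\lambda_i/\theta$ and $w(\theta)=\sum_i\min\{u_i,1\}^2$. For each $i$ with $u_i>1$, let $O_i$ be $V_i$ plus independent centered Gaussian noise of variance $\lambda_i^2/(u_i^2-1)$. Set $U'=(U,O)$. The best linear predictor of $V_i$ from $O_i$ has mean squared error $\theta^2$. Predicting the other components by zero, we get
\[
\mathrm{err}_{j+1}(U')\le\theta^2w(\theta).
\]
The conditional differential entropy of $O$ given $U$ is at most that of independent Gaussian variables with the same variances. Given $(X,U)$, it equals that of the noise. Hence
\[
I(X;U')-I(X;U)=I(X;O\mid U)\le\sum_{i:\,u_i>1}\log u_i .
\]

Suppose that $w(\theta)\le g$, and put $r'=\sqrt g\,\theta$, so that $\mathrm{err}_{j+1}(U')\le r'^2$. Apply Jensen's inequality to the logarithm, with weight $\min\{u_i,1\}^2$ at the point $\max\{u_i,1\}$ and weight $g-w(\theta)$ at the point $1$. Since $\min\{u,1\}^2\max\{u,1\}\le u$, inequality \eqref{eq:nuclear} yields
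\begin{equation}\label{eq:jensen}
0\le\sum_{i:\,u_i>1}\log u_i\le g\log\Big(1-\frac{w(\theta)}g+\frac{\alpha r}{r'}\Big).
\end{equation}

\medskip\noindent{\bf Step 2} (iteration). If $w(t/\sqrt g)\le g$, we take $\theta=t/\sqrt g$ and stop. Then $r'=t$, and the information increases by at most $g\log(2r/t)$.

Otherwise, since $w$ is continuous and tends to zero at infinity, there is $\theta>t/\sqrt g$ with $w(\theta)=g$. For this choice, \eqref{eq:jensen} shows that $t<r'\le\alpha r$ and that the information increases by at most $g\log(r/r')$. We repeat Step 1 with $(j+1,r',U')$.

The procedure stops at a layer $j_*\le2+\log(r_0/t)/\log(1/\alpha)$. This is at most $\ell$ if the constant in the theorem is large enough. The final $U$ satisfies
\[
\mathrm{err}_{j_*}(U)\le t^2,\qquad I(X;U)\le g\log(2r_0/t).
\]

\medskip\noindent{\bf Step 3} (decoding). By Assumption~\ref{as:stab}, $\hat Z=f^o_{j_*\to\ell}(\E[Z_{j_*}\mid U])$ satisfies $\E\|\hat Z-Z_\ell\|^2\le\kappa^2t^2=\delta\eps^2/4$. Choosing the image nearest to $\hat Z$ therefore recovers $X$ with probability at least $1-\delta$. Fano's inequality gives
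\[
(1-\delta)\log M\le g\log(2r_0/t)+\log2 .
\]
As $g/(1-\delta)=\gamma$, we conclude that $M\le C\eps^{-\gamma}$.

\subsection{Regular activation functions}

Let $k=\lfloor R^2\rfloor$ and $\alpha=R/\sqrt{k+1}<1$, and fix $g$ with $k<g<\gamma$. Choose $q\in(0,1/2]$, then an integer $m\ge1$, and then $\delta$, so that
\[
(9\kappa/q)^k\le q^{-g},\qquad\kappa\alpha^m\le q/8,\qquad\delta=\frac q{8mR^m}.
\]
Put $r_j=r_0q^j$ and $\ell_i=1+i(m+1)$ for $i,j\ge0$. We use the following fact.
\begin{quote}
$(*)$ A set of diameter at most $\kappa r$ that lies within $qr/4$ of an affine subspace of dimension at most $d$ can be partitioned into at most $(9\kappa/q)^d$ sets of diameter at most $qr$.
\end{quote}
Indeed, its projection onto the subspace lies in a ball of radius $\kappa r$, which is covered by $(1+8\kappa/q)^d$ balls of radius $qr/4$.

\medskip\noindent{\bf Step 1} (few bad scales). Let $\eta'$ be the right derivative, $\nu$ the finite signed measure $\eta''$, and $V=|\nu|(\R)$. Taylor's formula and the Cauchy--Schwarz inequality give
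\begin{equation}\label{eq:taylor}
|\eta(t)-\eta(t_0)-\eta'(t_0)(t-t_0)|^2\le V\int|t-\theta|^2\,\mathbf 1\{|t-\theta|\le|t-t_0|\}\dd|\nu|(\theta).
\end{equation}
Let $\rho_\ell(\tau)=\|h_\ell(\tau,\cdot)\|_{L_2(\Q_\ell)}$, and define
\[
\beta_{\ell,j}(x)=\frac V{r_j^2}\iint|F_\ell(x,\tau)-\theta|^2\,\mathbf 1\{|F_\ell(x,\tau)-\theta|\le\kappa\rho_\ell(\tau)r_j\}\dd|\nu|(\theta)\dd\Q_{\ell+1}(\tau).
\]
For $u,c\ge0$, summing a geometric series gives $\sum_j(u/r_j)^2\mathbf 1\{u\le cr_j\}\le2c^2$. Since $\int\rho_\ell^2\dd\Q_{\ell+1}\le R^2$, it follows that
\[
\sum_{j\ge0}\beta_{\ell,j}(x)\le2\kappa^2R^2V^2\quad\text{for all $\ell$ and $x$}.
\]
Call the pair $(i,j)$ \emph{bad} for $x$ if $\beta_{\ell,j}(x)>\delta^2$ for some $\ell$ with $\ell_i<\ell<\ell_{i+1}$, and \emph{good} otherwise. For fixed $x$ and $i$, at most $H=\lceil2m\kappa^2R^2V^2/\delta^2\rceil$ values of $j$ are bad.

\medskip\noindent{\bf Step 2} (refining a piece). Let $S\subset\X$ be nonempty, and suppose that $F_{\ell_i}(S)$ has diameter at most $r_j$. We partition $S$ into pieces whose images under $F_{\ell_{i+1}}$ have diameter at most $r_{j+1}$. Fix $x_0\in S$, and put $\Delta_\ell=F_\ell(x)-F_\ell(x_0)$ for $x\in S$. By stability, $\|\Delta_\ell\|\le\kappa r_j$ for all $\ell\ge\ell_i$.

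A bounded number of pieces always suffices. The vector $\Delta_{\ell_{i+1}}$ is the image under $W_{\ell_{i+1}}$ of a vector of norm at most $\kappa r_j$. The $(d+1)$-th singular value of this operator is at most $R/\sqrt{d+1}$. Thus $(*)$ applies with $d=\lceil(4\kappa R/q)^2\rceil$ and gives at most $P=(9\kappa/q)^d$ pieces.

We claim that $q^{-g}$ pieces suffice if $(i,j)$ is good for all $x\in S$. For $\ell_i<\ell<\ell_{i+1}$, let $A_\ell$ be multiplication by $\eta'(F_\ell(x_0,\cdot))$, and write
\[
\Delta_{\ell+1}=W_{\ell+1}(A_\ell\Delta_\ell+e_\ell),\qquad e_\ell=\eta(F_\ell(x))-\eta(F_\ell(x_0))-A_\ell\Delta_\ell .
\]
At each node, $|\Delta_\ell(\tau)|\le\rho_\ell(\tau)\|\Delta_{\ell-1}\|\le\kappa\rho_\ell(\tau)r_j$. Hence \eqref{eq:taylor} gives $\|e_\ell\|^2\le\beta_{\ell,j}(x)r_j^2\le\delta^2r_j^2$. Let $A$ be the ordered product of the $m$ operators $W_{\ell+1}A_\ell$. It does not depend on $x$, and
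\[
\|\Delta_{\ell_{i+1}}-A\Delta_{\ell_i+1}\|\le mR^m\delta r_j=qr_j/8 .
\]
Each factor of $A$ has Hilbert--Schmidt norm at most $R$. By the inequality of arithmetic and geometric means, the product of its $k+1$ largest singular values is at most $\alpha^{k+1}$. This product is the norm of the $(k+1)$-th exterior power, so it is submultiplicative. Therefore the $(k+1)$-th singular value of $A$ is at most $\alpha^m$. It follows that $A\Delta_{\ell_i+1}$ lies within $\alpha^m\kappa r_j\le qr_j/8$ of a fixed subspace of dimension at most $k$. Now $(*)$ applies with $d=k$, which proves the claim.

\medskip\noindent{\bf Step 3} (choosing the starting layer). Let $J\ge1$ be the least integer with $\kappa r_J\le\eps$. Then $J\le C\log(1/\eps)$, and we may assume that the layer $\ell$ in the theorem is at least $\ell_{2J}$. Consider the $J$ disjoint diagonals
\[
\{(i+j,j):0\le j<J\},\qquad 0\le i<J .
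\]
Their first coordinates take fewer than $2J$ values, so together they contain at most $2JH$ bad pairs for any given $x$. Hence some diagonal contains at most $2H$ of them. Sort the inputs by the first such diagonal and by the positions of the bad pairs on it. This gives at most $J(J+1)^{2H}$ classes.

Take a class with diagonal $i$. Its image under $F_{\ell_i}$ has diameter at most $r_0$. Applying Step 2 along the diagonal splits it into at most $P^{2H}q^{-gJ}$ pieces, whose images under $F_{\ell_{i+J}}$ have diameter at most $r_J$. By stability, their images under $F_\ell$ have diameter at most $\eps$. The total number of pieces is at most
\[
J(J+1)^{2H}P^{2H}q^{-gJ}\le C\eps^{-g}\log^{2H+1}(1/\eps)\le C\eps^{-\gamma}.
\]
Choosing one point from each piece completes the proof. \qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Let $K=\min\{L,\lceil C\log(1/\eps)\rceil\}$, where $C\ge3$ is the constant of Theorem~\ref{thm:dim}. There are points $z_1,\dots,z_M\in F_K(\X)$, with $M\le C\eps^{-\gamma}$, such that the nearest one, $z_{i(x)}$, is within $\eps$ of $F_K(x)$ for every $x\in\X$. If $K<L$, this is Theorem~\ref{thm:dim}. If $K=L$, it holds because $F_L(\X)\subset[-B,B]$ and $\gamma>1$.

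\medskip\noindent{\bf Step 1} (the first $K$ layers). We sample the nodes of each layer from the features of the network compressed so far. The errors are then propagated by the true layers only, as in Arora et al.\ (2018), so the compressed network need not be stable.

Put $\sqrt\lambda=\eps/(3\kappa RK)$, and write $\|F\|_*^2=\int\|F(x)\|^2\dd P_X(x)$. Starting from $\tilde F_1=F_1$, we construct bounded functions $\tilde F_\ell(x,\tau)$ such that
\begin{equation}\label{eq:local}
\|\tilde F_\ell-f^o_\ell[\tilde F_{\ell-1}]\|_*\le3R\sqrt\lambda\qquad(2\le\ell\le K).
\end{equation}
If \eqref{eq:local} holds up to the index $j$, then Assumption~\ref{as:stab} gives
\begin{equation}\label{eq:global}
\|\tilde F_j-F_j\|_*\le\sum_{\ell=2}^j\big\|f^o_{\ell\to j}(\tilde F_\ell)-f^o_{\ell\to j}(f^o_\ell[\tilde F_{\ell-1}])\big\|_*\le3\kappa RK\sqrt\lambda=\eps .
\end{equation}

Suppose that $\tilde F_{\ell-1}$ has been constructed. Let $\tilde T$ and $T'$ be the operators of the features $\eta(\tilde F_{\ell-1})$ and $\eta(\tilde F_{\ell-1})-\eta(F_{\ell-1})$. Then $\tilde T\preceq2T_\ell+2T'$, and $\mathrm{tr}\,T'\le\eps^2$ by \eqref{eq:global}. The degree of freedom is monotone in the operator. It is also subadditive, because $(S+T+\lambda I)^{-1}\preceq(S+\lambda I)^{-1}$ for positive operators $S,T$. Hence
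\[
N_{\tilde T}(\lambda)\le2N_\ell(\lambda)+2\eps^2/\lambda\le C\eps^{-2s}\log^2(1/\eps).
\]
Proposition~\ref{prop:bach} provides $m\le C\eps^{-2s}\log^3(1/\eps)$ nodes $w_j^{(\ell)}\in\T_\ell$. Fix a dense sequence in $\{\alpha\in\R^m:\|\alpha\|_1\le3R\}$. Let $\alpha^{(\ell)}(\tau)$ be its first element that attains error at most $3R\sqrt\lambda$ in that proposition for $h=h_\ell(\tau,\cdot)$. This choice is measurable in $\tau$. Define
\[
\tilde F_\ell(x,\tau)=\sum_{j=1}^m\alpha_j^{(\ell)}(\tau)\,\eta\big(\tilde F_{\ell-1}(x,w_j^{(\ell)})\big)+b_\ell(\tau).
\]
Integrating the squared error over $\tau$ gives \eqref{eq:local}.

The values $\tilde F_\ell(x,w_j^{(\ell+1)})$ for $\ell<K$ are the hidden units of a finite network of width $m$. Its rows have $\ell_1$-norm at most $3R$, and its biases are bounded by $R_b$.

\medskip\noindent{\bf Step 2} (the remaining layers). We combine a Gaussian random projection with McShane's extension formula. Let $E\subset E_K$ be the span of the finite set
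\[
\mathcal{U}=\{\alpha_1^{(K)},\dots,\alpha_m^{(K)},b_K,z_1,\dots,z_M\}.
\]
It contains $\tilde F_K(x)$ for all $x$. Since $|F_K(x,\tau)|\le C^K$, we have $\sum_{u\in\mathcal{U}}\|u\|^2\le\eps^{-C}$. Let $p=\lceil6\log M\rceil+4$, and let $G:E\to\R^p$ have independent standard Gaussian entries in an orthonormal basis. Each of the following fails with probability at most $1/4$:
\begin{enumerate}
\item[(i)] $\|G(z_i-z_j)\|_{\max}\ge\|z_i-z_j\|$ for all $i,j$;
\item[(ii)] $\int\|G(\tilde F_K(x)-z_{i(x)})\|_2^2\dd P_X(x)\le16p\eps^2$;
\item[(iii)] $\sum_{u\in\mathcal{U}}\|Gu\|_2^2\le4p\sum_{u\in\mathcal{U}}\|u\|^2$.
\end{enumerate}
For (i), the failure probability is at most $M^2(0.7)^p$. For (ii) and (iii), use $\E\|Gu\|_2^2=p\|u\|^2$, inequality \eqref{eq:global} and Markov's inequality. Fix $G$ with all three properties, and set
\[
\Phi=\kappa G\tilde F_K,\qquad c_i=\kappa Gz_i,\qquad v_i=f^o_{K\to L}(z_i),\qquad\psi(y)=\min_i\{v_i+\|y-c_i\|_{\max}\}.
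\]
By stability and (i), $|v_i-v_j|\le\|c_i-c_j\|_{\max}$, so $\psi(c_i)=v_i$. Moreover, $\psi$ is $1$-Lipschitz for $\|\cdot\|_{\max}$, and $|v_{i(x)}-f^o(x)|\le\kappa\eps$. Therefore
\[
|\psi(\Phi(x))-f^o(x)|\le\kappa\|G(\tilde F_K(x)-z_{i(x)})\|_2+\kappa\eps .
\]
By (ii), the squared $L_2(P_X)$ error is at most $C\eps^2\log(1/\eps)$, and truncation to $[-B,B]$ does not increase it.

Finally, $\Phi$ is a network of depth $K$. By (iii) and $|v_i|\le B$, all parameters are bounded by $\eps^{-C}$. No constant in this proof depends on $C_0$. After padding with zeros and repeating a pair $(v_i,c_i)$, the truncation of $\psi\circ\Phi$ belongs to $\F_\eps$ for all large $C_0$. \qed

\section{Proofs of Proposition~\ref{prop:cover} and Theorem~\ref{thm:upper}}\label{app:upper}

For each depth $K\le L_\eps$, the number of parameters in \eqref{eq:model} is at most
\[
S=C(L_\eps m_\eps^2+m_\eps d_x+L_\eps M_\eps)\le C(\eps^{-4s}+\eps^{-\gamma}+d_x^2)\log^7(1/\eps).
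\]
Let $\Gamma=C\eps^{-C_0}(m_\eps+d_x)$ with $C$ large. By induction, the outputs of the $\ell$-th layer of $\Phi$ are bounded by $\Gamma^\ell$ on $\X$. Suppose that every parameter changes by at most $t$ within its allowed range. The largest change $e_\ell$ in these outputs satisfies $e_1\le\Gamma t$ and $e_\ell\le\Gamma e_{\ell-1}+\Gamma^\ell t$, so $e_K\le K\Gamma^Kt$. Hence the function \eqref{eq:model} changes by at most $(K\Gamma^K+2)t$. A grid in the parameter space gives
\[
\log\N(\delta,\F_\eps)\le\log L_\eps+S\log\Big(1+\frac{2\eps^{-C_0}(L_\eps\Gamma^{L_\eps}+2)}\delta\Big),
\]
and Proposition~\ref{prop:cover} follows.

For Theorem~\ref{thm:upper}, we use Lemma 4 of Schmidt-Hieber (2020), rescaled to noise variance $\sigma^2$. It states that, if $f^o$ and all members of a class $\F$ are bounded by $B$, then the least squares estimator over $\F$ satisfies
\[
\E\|\hat f-f^o\|_{L_2(P_X)}^2\le4\inf_{f\in\F}\|f-f^o\|_{L_2(P_X)}^2+C\Big(\frac{1+\log\N(\delta,\F)}n+\delta\Big)\qquad(0<\delta\le1).
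\]
Here the covering is in the supremum norm, and $C$ depends only on $B$ and $\sigma$. We may assume $d_x\le n$, since the risk never exceeds $4B^2$. Take $\F=\F_{\eps_n}$ and $\delta=1/n$. By Theorem~\ref{thm:approx} and Proposition~\ref{prop:cover}, the risk is at most
\[
C\Big(\eps_n^2+\frac{\eps_n^{-\max\{4s,\gamma\}}+d_x^2}n\Big)\log^9n .
\]
Substituting the value of $\eps_n$ proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Copying $k$ coordinates from one layer to the next costs squared norm $k$. We spend the remaining norm on a very small perturbation, and accumulate these perturbations over many layers. The decomposition into maps close to the identity follows the idea of Bartlett et al.\ (2018). We use that both activations are nondecreasing, bounded below by $-1$, and equal to the identity on $[0,\infty)$.

Fix $\omega\in(0,1/2]$ so small that
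\[
4\omega\le R_b,\quad2k\omega^2\le1,\quad d_x\omega^2\le D_x^2,\quad e^{17\omega}\le\kappa,\quad2k^{1-s}(16\omega^2)^s\le a^s .
\]
Define $y(x)\in[\omega,3\omega]^k$ by $y_j(x)=\omega(2+x_j/D_x)$. Let $u:\R^k\to[-\omega/2,\omega/2]$ be any $\omega$-Lipschitz function. We show that
\[
f_u(x)=\omega\{y_1(x)+u(y(x))\}
\]
is a uniform limit on $\X$ of networks satisfying Assumptions \ref{as:norm} to \ref{as:dof}.

\medskip\noindent{\bf Step 1} (a flow). Let $e_1$ be the first unit vector. For $t\in[0,1]$, the map $\Psi_t(y)=y+tu(y)e_1$ is a bijection of $\R^k$ with a $2$-Lipschitz inverse. The functions $g_t=u\circ\Psi_t^{-1}$ are $2\omega$-Lipschitz and satisfy $\|g_t-g_{t'}\|_\infty\le|t-t'|$. By construction,
\begin{equation}\label{eq:flow}
\Psi_{t+\Delta}(y)=\Psi_t(y)+\Delta\,g_t(\Psi_t(y))e_1 .
\end{equation}

Let $\Omega=[-1,3]^k$. Every polynomial can be approximated on $\Omega$, simultaneously in the supremum norm and the Lipschitz seminorm, by linear combinations of units $\eta(w^\top y+\beta)$ with $\|w\|_2\le1$ and $|\beta|\le R_b$. For ReLU, write the polynomial as a sum of univariate polynomials in $w^\top y$ with small vectors $w$, and interpolate these piecewise linearly. For ELU, the span of the units on $\Omega$ contains the constants and $e^{w^\top y}$ for all small $w$. Divided differences of these exponentials at $w=0$ converge to the monomials in $C^1(\Omega)$.

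Fix $\zeta\in(0,\omega/12]$. For each $t$ in a finite $\zeta$-net of $[0,1]$, mollify $g_t$, approximate the result in $C^1(\Omega)$ by a polynomial, and apply the preceding paragraph. Pool all the units, and let $m$ be their number. For every $t\in[0,1]$, we obtain a function
\[
\tilde g_t(y)=\alpha_t^\top\eta(Vy+\beta)
\]
that is $3\omega$-Lipschitz on $\Omega$ and within $2\zeta$ of $g_t$ there. The rows of $V\in\R^{m\times k}$ have norm at most one, $\|\beta\|_{\max}\le R_b$, and $A=\sup_t\|\alpha_t\|_2$ is finite.

\medskip\noindent{\bf Step 2} (the network). Every hidden layer has $k$ main nodes of mass $(1-p)/k$ and $m$ side nodes of mass $p/m$. We first choose $p\le1/2$ small, and then $\Delta$ small with $1/\Delta$ an integer. A state is a pair $(z,z')\in\R^k\times\R^m$. Let $\rho(z)=4\omega\mathbf 1-\eta(z)$, and define the layers
\[
P_\alpha(z,z')=\big(\rho(z)+\alpha^\top\eta(z')\,e_1,\ V\eta(z)+\beta\big).
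\]
The first layer is $x\mapsto(y(x),0)$, with $\Q_1$ uniform. It is followed by the blocks
\[
P_0\circ P_0\circ P_{\Delta\alpha_t}\circ P_0,\qquad t=0,\Delta,\dots,1-\Delta,
\]
and then by the output $\omega\eta(z_1)$. A block ignores the incoming $z'$ and acts on the main coordinates by
\begin{equation}\label{eq:block}
z\mapsto\rho^2\big(\rho^2(z)+\Delta\,\tilde g_t(\eta(z))e_1\big),\qquad\rho^2=\rho\circ\rho .
\end{equation}
On $[0,4\omega]^k$, both $\rho^2$ and $\eta$ are the identity. As long as the state stays in this box, \eqref{eq:flow} shows that its distance $d_i$ from $\Psi_{i\Delta}(y(x))$ after $i$ blocks satisfies $d_{i+1}\le(1+2\omega\Delta)d_i+2\zeta\Delta$. This gives $d_i\le6\zeta\le\omega/2$. Since $\Psi_t(y(x))\in[\omega/2,7\omega/2]^k$, induction shows that the state does stay in the box. The output is therefore within $6\zeta$ of $f_u$.

\medskip\noindent{\bf Step 3} (the assumptions).

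\emph{Norms.} A node that takes the weight $c_w$ from the node $w$ has $\|h_\ell(\tau,\cdot)\|^2=\sum_wc_w^2/\Q_\ell(w)$. In the layers $P_\alpha$, this is at most $k/(1-p)+\Delta^2A^2m/p$, which is below $R^2$ for small $p$ and $\Delta$. In the first and last layers it is at most one. All biases are bounded by $R_b$.

\emph{Degree of freedom.} An operator of rank at most $r$ and trace at most $b$ has degree of freedom at most $\min\{r,b/\lambda\}\le r^{1-s}(b/\lambda)^s$. Treating the main and side nodes separately gives
\[
N_\ell(\lambda)\le k^{1-s}\Big(\frac{16\omega^2}\lambda\Big)^s+m^{1-s}\Big(\frac{p(4\omega\sqrt k+R_b)^2}\lambda\Big)^s\le\Big(\frac a\lambda\Big)^s
\]
for small $p$.

\emph{Stability.} In the norm of $L_2(\Q_\ell)$, each layer in a block has Lipschitz constant at most
\[
1+\sqrt{pk/(1-p)}+\Delta A\sqrt{m/p},
\]
which is at most $1+\omega$ for small $p$ and $\Delta$. The output layer is $1$-Lipschitz. Whatever the input of a block, its main output lies in $(-\infty,3]^k$. On that set $\eta(z)\in\Omega$, so \eqref{eq:block} is $(1+3\omega\Delta)$-Lipschitz there.

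Consider a run of consecutive layers from the blocks. If it contains fewer than two complete blocks, it has at most ten layers. Otherwise, cut it at the end of its first complete block and at the start of its last one. Each of the two outer parts has at most seven layers. The middle part is $e^{3\omega}$-Lipschitz in the main coordinates, and the last part depends only on these coordinates. In both cases, the run has Lipschitz constant at most $(1+\omega)^{14}e^{3\omega}\le\kappa$.

\medskip\noindent{\bf Step 4}. Letting $\zeta\to0$ shows that every $f_u$ lies in the uniform closure of the class. Truncating an estimator to $[-B,B]$ does not increase its risk, and the risk of a truncated estimator is continuous under uniform convergence of $f^o$. Thus $\mathcal{M}_n$ is at least the minimax risk over the functions $f_u$. After subtraction of a fixed affine function, these include all functions of $(x_1,\dots,x_k)$ whose supremum norm and Lipschitz constant are below a fixed positive number. The minimax risk over such a ball, under uniform design and Gaussian noise, is at least $cn^{-2/(2+k)}$ (Stone, 1982). \qed

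\section{Proof of Corollary~\ref{cor:frob}}\label{app:frob}

Let $P_X$ be the empirical distribution of the sample, and take all covering numbers in $L_2(P_X)$. Let $\G_K\subset\G$ consist of the networks of depth $K$. Shamir (2026, Section 3) proves that
\begin{equation}\label{eq:shamir}
\log\N(t,\G_K)\le CKR^4t^{-4}\log^3(2KR/t)\qquad(K\ge3,\ 0<t\le1).
\end{equation}
Fix $g$ with $\max\{4,\gamma_*\}<g<\gamma$. Appendix~\ref{app:dim} applies to every $f\in\G$, with counting measures, $\kappa=1$, $r_0=2$ and exponent $g$. Let $K=\lceil C\log(1/\eps)\rceil\ge3$ be the resulting depth, and let $M\le C\eps^{-g}$ be the number of centers.

If $f$ has depth larger than $K$, repeat Step 2 of Appendix~\ref{app:approx} with $\tilde F_K=F_K$ and $E=E_K$. Replace (iii) by the two conditions $\|GW_K\|_F^2\le8pR^2$ and $\sum_i\|Gz_i\|_2^2\le8pM$. Each fails with probability at most $1/8$, since $\|W_K\|_F\le R$ and $\|z_i\|\le1$. We find that $f$ is within $C\eps\sqrt p$ of a function $\psi\circ\Phi$. The $p$ coordinates of $\Phi=GF_K$ belong to $\sqrt{8p}\,R\,\G_K$, and $\psi$ is specified by $M(p+1)$ numbers bounded by $\eps^{-C}$.

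Cover $\G_K$ at radius $\eps$ for each coordinate, and round these numbers to accuracy $\eps$. This changes $\psi\circ\Phi$ by at most $Cp\eps$ in $L_2(P_X)$. The networks of depth at most $K$ are covered directly by \eqref{eq:shamir}. Since $p\le C\log(1/\eps)$, we obtain
\[
\log\N\big(C\eps\log(1/\eps),\G\big)\le C\eps^{-g}\log^5(1/\eps).
\]
Hence $\log\N(t,\G)\le Ct^{-\gamma}$ for $0<t\le1$. The members of $\G$ are bounded by one, so Dudley's entropy integral, truncated at $n^{-1/\gamma}$, bounds the Rademacher complexity by
\[
4n^{-1/\gamma}+\frac C{\sqrt n}\int_{n^{-1/\gamma}}^1t^{-\gamma/2}\dd t\le Cn^{-1/\gamma}.
\]
This completes the proof. \qed

\end{document}
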